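\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\pd}{P_{\mathrm{data}}}
\newcommand{\pemp}{P^{\mathrm{emp}}_n}
\newcommand{\pfm}{\widehat P^{\mathrm{FM}}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Exact Minimax Rates for Flow Matching on Unions of Manifolds:\\ Contact Capacity in Place of the Wasserstein Dimension}
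\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{cbb} showed that flow matching learns a distribution from $n$ samples with Wasserstein-$p$ error $n^{-1/s}+(\log(1/\xi)/n)^{1/(2p)}$, with probability $1-\xi$, for every $s$ above its Wasserstein dimension. On a $d$-dimensional support this is nearly minimax when $p<d/2$. For larger $p$ the bound stalls at $n^{-1/(2p)}$. We determine how far it can be improved when the data have a density, bounded above and below, on a finite union of $d$-dimensional Lipschitz manifolds in arbitrary position, $d\ge3$. For every $1<p<\infty$ we find the minimax error, as a function of $n$ and $\xi$, up to constant factors. It is governed by the Sobolev capacity of the sets on which the manifolds nearly touch. For two manifolds that meet in codimension $c$ with contact of order $m$, the rate at fixed confidence is
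\[
n^{-1/d}+n^{-\frac1{2p}-\frac{m}{2(c+(m-1)q)}},\qquad q=\frac p{p-1}.
\]
Every connected union has rate $n^{-1/d}$ for all $p\le d$, and this range is sharp. Flow matching attains all these rates, without knowing the support, if it is tuned more finely than the existing theory prescribes. With the prescribed tuning it is polynomially suboptimal on every connected lower-dimensional union as soon as $p>d/2$.
\end{abstract}

\section{Introduction}

Flow matching \citep{lipman,albergo} generates samples by transporting Gaussian noise along a learned velocity field. It is used in very high dimension, and the usual explanation of its statistical success is that the data occupy a set of much lower dimension. That set need not be a single manifold. Experiments on images point to a union of manifolds, possibly of different dimensions \citep{brown}, and such unions have their own estimation theory \citep{aamari,wu}.

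\citet{kumar} analyze flow matching on one smooth manifold. The recent guarantee of \citet{cbb} needs no such structure. For any target $\pd$ on $[0,1]^D$, any $p\ge1$ and any $s$ above the Wasserstein dimension $d_p^*(\pd)$ of \citet{weed}, they tune an estimator $\pfm_s$ so that, with probability at least $1-\xi$,
\begin{equation}\label{eq:cbb}
\W_p(\pfm_s,\pd)\lesssim n^{-1/s}+\big(\log(1/\xi)/n\big)^{1/(2p)} .
\end{equation}
A companion paper treats diffusion models \citep{cbbdiff}. On $d$-regular supports, \eqref{eq:cbb} nearly matches the minimax rate $n^{-1/d}$ \citep{chakraborty}, but only for $p<d/2$. The Wasserstein dimension is at least $2p$ by definition, so for larger $p$ the bound says nothing about the geometry of the data.

Two extreme cases are understood. If the support is disconnected, the sampling error in the masses of its components must cross a gap, and $n^{-1/(2p)}$ cannot be improved \citep{weed,singh,nwb}. On a cube or a single connected manifold of dimension $d\ge3$, with density bounded above and below, the rate is $n^{-1/d}$ for every $p$ \citep{goldman,divol}. On the real line, \citet{bobkov} obtain intermediate rates from the regularity of the quantile function. To our knowledge, the rate for manifolds that cross or touch has not been determined. The single-manifold proofs bound $\W_p$ by a negative Sobolev norm \citep{peyre,ledoux}, and across a thin junction that norm is infinite.

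\paragraph{Summary of Contributions}
We obtain the following results.
\begin{itemize}
\item \textbf{Matching bounds in arbitrary position.} For every finite union of $d$-dimensional Lipschitz manifolds, $d\ge 3$, we find the high-probability minimax error with no logarithmic loss and no slack in the exponent (Theorem~\ref{thm:main}). The intersections may be tangential or fractal. The upper bound allows mixed dimensions. So does the lower bound, when there are two pieces or the contacts are non-tangential and non-critical.
\item \textbf{A continuum of new exponents.} The rate depends on the codimension and the order of contact, even among targets with equal Wasserstein dimensions. On connected unions the range in which $n^{-1/d}$ is guaranteed doubles from $p<d/2$ to $p\le d$, and it extends no further (Corollary~\ref{cor}).
\item \textbf{The exact error of flow matching.} We find the order of the expected error of $\pfm_s$ for every target in the model and every $s>0$. This identifies the tunings that are minimax, and it shows that the loss in \eqref{eq:cbb} belongs to the prescribed estimator as well as to its analysis.
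\end{itemize}

\section{Background and Problem Setting}\label{sec:background}

\subsection{Notations and Definitions}

Fix $1<p<\infty$ and put $q=p/(p-1)$. Distances, the open balls $B(x,r)$ and the Wasserstein distance $\W_p$ refer to the Euclidean norm $|\cdot|$ of $\R^D$. The empirical measure of the sample is $\pemp$. We often use the mixture inequality
\[
\W_p^p\Big(\sum_i a_i\nu_i,\sum_i a_i\nu_i'\Big)\le\sum_i a_i\W_p^p(\nu_i,\nu_i').
\]
Constants in $\lesssim$ and $\asymp$ may depend on $p$, $D$, $s$, the noise level of the sampler and the model defined next. They do not depend on $n$, $\xi$ or the particular target in the model.

\begin{defn}[Union model]
A \emph{piece} of dimension $d_i\ge1$ is a set $S_i=\Phi_i([0,1]^{d_i})\subset[0,1]^D$ with $\Phi_i$ bi-Lipschitz. Let $\mu_i$ be the image of Lebesgue measure under $\Phi_i$. Given pieces $S_1,\dots,S_J$ and $\Lambda\ge2$, put
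\[
S=\bigcup_{i}S_i,\qquad d=\max_i d_i,\qquad \mu=\frac1J\sum_i\mu_i .
\]
The model $\cP$ consists of the probability measures $f\mu$ with $\Lambda^{-1}\le f\le\Lambda$.
\end{defn}

Pieces may overlap, so every finite union of compact Lipschitz submanifolds is of this form. We have $\mu_i(B(x,r))\asymp r^{d_i}$ for $x\in S_i$ and $r\le\sqrt D$. We identify functions and measures on $S_i$ with those on the cube, which changes $\W_p$ by a bounded factor. For a Lipschitz function $f$ and a probability measure $\nu$ on $S_i$, let
\[
\|f\|_{1,q}=\|f\|_{L^q(\mu_i)}+\|\nabla f\|_{L^q(\mu_i)},\qquad
\|\nu\|_i=\sup\Big\{\int f\dd\nu:\ \|f\|_{1,q}\le1\Big\}.
\]

\subsection{Flow-matching}

We study the estimator of \citet{cbb} with the linear schedule. Let $X_0\sim\mathcal N(0,I_D)$ and $X_1\sim\pemp$ be independent, and let $P_t$ be the law of $X_t=tX_1+(1-t)X_0$. The learned field minimizes
\[
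\sum_k\E|v(X_{t_k},t_k)-(X_1-X_0)|^2
\]
over a class of ReLU networks, where $\{t_k\}$ is a uniform grid of $[0,1-\delta]$. It is inserted into a discretization of the constant-noise SDE with marginals $P_t$, whose output law is $\widehat P_{1-\delta}$. Finally, outputs of norm above $M$ are replaced by $0$.

Their Theorem~6 sets all hyperparameters from one exponent, which they call $d$ and we call $s$. In particular $\delta=n^{-1/s}$ and $M=n^{2p/s}$. We write $\pfm_s$ for the resulting law, and we allow every $s>0$. We use the following part of their analysis.

\begin{prop}[{\citealp[Appendix~C.1]{cbb}}]\label{prop:cbb}
Fix $s>0$. For all large $n$ and all data $x_1,\dots,x_n\in[0,1]^D$,
\[
\KL(P_{1-\delta}\,\|\,\widehat P_{1-\delta})\lesssim n^{-2p(2p+1)/s},\qquad \W_p(\pfm_s,\pemp)\lesssim n^{-1/s}.
\]
\end{prop}

These estimates are proved there conditionally on the data. The hypothesis $s>d_p^*(\pd)$ enters only afterwards, to bound $\W_p(\pemp,\pd)$. Our minimax lower bounds and our results on $\pemp$ do not use Proposition~\ref{prop:cbb}.

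\subsection{Intrinsic Dimension and Contact Capacity}

Let $\mathcal N_\epsilon(P,\tau)$ be the least number of $\epsilon$-balls that cover $P$-mass $1-\tau$. The Wasserstein dimension \citep{weed} is
\[
d_p^*(P)=\inf\Big\{s>2p:\ \limsup_{\epsilon\downarrow0}\frac{\log\mathcal N_\epsilon(P,\epsilon^{sp/(s-2p)})}{\log(1/\epsilon)}\le s\Big\}.
\]
For $P\in\cP$ and small $\tau$ we have $\mathcal N_\epsilon(P,\tau)\asymp\epsilon^{-d}$. Hence $d_p^*(P)=d\vee2p$, however the pieces are arranged. The next definition records the arrangement.

\begin{defn}[Contact modulus]
The \emph{resistance} of a compact set $Z\subset S_i$ is
\[
R_i(Z)=\sup\Big\{\min_Zf:\ f\text{ Lipschitz},\ \|f\|_{1,q}\le1\Big\}\in[1,\infty],\qquad R_i(\emptyset)=\infty .
\]
Thus $R_i(Z)^{-q}$ is the Sobolev $q$-capacity of $Z$. For $t,\eta>0$ let
\[
Z_{ij}(t)=\{x\in S_i:\dist(x,S_j)\le t\},\qquad
\omega_{i\to j}(\eta)=\inf_{t>0}\big\{\eta^{1/p}\,t+\eta\,R_i(Z_{ij}(t))\big\},
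\]
and $\omega_{ij}=\omega_{i\to j}\vee\omega_{j\to i}$. The \emph{contact modulus} of the union is
\begin{equation}\label{eq:omega}
\omega(\eta)=\max_{\emptyset\ne I\subsetneq\{1,\dots,J\}}\ \min_{i\in I,\,j\notin I}\ \omega_{ij}(\eta),
\end{equation}
with $\omega=0$ if $J=1$.
\end{defn}

The function $\omega$ is nondecreasing, and $\omega(A\eta)\le A\,\omega(\eta)$ for $A\ge1$. It can be computed for the usual kinds of contact. Let $d_i\ge d_j$, $0\le c\le d_i$ and $m\ge1$. We say that $S_i$ and $S_j$ have \emph{contact of codimension $c$ and order $m$} if $F=S_i\cap S_j$ carries a probability measure $\lambda$ such that
\[
\lambda(B(z,r))\asymp r^{d_i-c}\quad(z\in F,\ r\le1),\qquad\text{and}\qquad
\dist(x,S_j)\asymp\dist(x,F)^m\quad(x\in S_i).
\]
Transversal intersections have order one. So do intersections of convex polytopes \citep{hoffman}.

\begin{prop}\label{prop:values}
Let $0<\eta\le1$ and $d_i\ge d_j$. Then $\omega_{ij}(\eta)\asymp\omega_{i\to j}(\eta)\lesssim\eta^{1/p}$, and the following hold.
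\begin{itemize}
\item[(a)] If $S_i\cap S_j=\emptyset$, then $\omega_{ij}(\eta)\asymp\eta^{1/p}$.
\item[(b)] If $S_i\cap S_j\ne\emptyset$, then $\omega_{ij}(\eta)\lesssim\eta\log^{1/p}(e/\eta)+\eta^{1/p+1/d}$.
\item[(c)] For a contact of codimension $c$ and order $m$,
\[
\omega_{ij}(\eta)\asymp
\begin{cases}
\eta,&c<q,\\
\eta\log^{1/p}(e/\eta),&c=q,\\
\eta^{\frac1p+\frac{m}{c+(m-1)q}},&c>q.
\end{cases}
\]
\end{itemize}
\end{prop}

\section{A Proof of Concept Example}\label{sec:example}

Put mass $1/2$ on each of two sheets that touch at the origin of $\R^{d+1}$:
\[
S_1=[0,1]^d\times\{0\},\qquad S_2=\big\{\big(x,(|x|/\sqrt d)^m\big):x\in[0,1]^d\big\}.
\]
The contact has codimension $d$ and order $m$. A sample typically has a surplus $\eta\asymp n^{-1/2}$ on one sheet. When $m=1$, the part of either sheet within distance $t$ of the other has mass of order $t^d$. Half of the surplus must therefore travel a distance $\gtrsim\eta^{1/d}$, which costs $\eta^{1/p+1/d}$ in $\W_p$.

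For $m>1$ this count is no longer sharp, because the surplus also has to reach the narrow part of the gap. The two terms of $\omega_{i\to j}$ measure the cost of the jump and the cost of gathering the mass.

Take $d=3$ and $p=12$. For every $m$ the Wasserstein dimension is $24$, and \eqref{eq:cbb} gives $n^{-1/24}$ at best. By Theorem~\ref{thm:main}, the minimax rate is $n^{-5/24}$ for $m=1$, $n^{-103/360}$ for $m=2$, and $n^{-1/3}$ for $m\ge4$. In their shortest-path metrics these supports are all bi-Lipschitz to two cubes glued at a corner. The rate is therefore not a bi-Lipschitz invariant of the intrinsic geometry. It depends on the embedding.

\section{Theoretical Analyses}

\subsection{Main Result and Inference}

\begin{assumption}\label{a1}
The data $x_1,\dots,x_n$ are i.i.d.\ from $\pd\in\cP$, and $d\ge3$.
\end{assumption}

The second assumption is used only for lower bounds.

\begin{assumption}\label{a2}
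At least one of the following holds: (i) all pieces have dimension $d$; (ii) $J=2$; (iii) any two pieces are disjoint, or have contact of order one and of codimension different from $q$.
\end{assumption}

Cases (i) and (ii) place no condition on the positions of the pieces. When $p>2$, case (iii) includes every finite union of convex polytopes. For $e^{-n}\le\xi\le1/8$, put $u=\log(1/\xi)/n$ and
\[
\varepsilon_n(\xi)=n^{-1/d}+u^{1/2}+u^{1/d+1/p}+\omega(u^{1/2}),\qquad
\varepsilon_n=n^{-1/d}+\omega(n^{-1/2}).
\]
For fixed $\xi$ the two quantities have the same order.

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumption~\ref{a1} hold and fix $s>0$. There is $n_0$ such that the following hold for $n\ge n_0$ and $e^{-n}\le\xi\le1/8$.
\begin{itemize}
\item[(a)] With probability at least $1-\xi$,
\[
\W_p(\pemp,\pd)\lesssim\varepsilon_n(\xi)\qquad\text{and}\qquad\W_p(\pfm_s,\pd)\lesssim\varepsilon_n(\xi)+n^{-1/s}.
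\]
\item[(b)] Under Assumption~\ref{a2} there is $c_0>0$ such that every estimator $\widetilde P$, even one that knows the pieces, satisfies
\[
\sup_{\pd\in\cP}\prob\big(\W_p(\widetilde P,\pd)\ge c_0\,\varepsilon_n(\xi)\big)>\xi .
\]
\item[(c)] Under Assumption~\ref{a2}, every $\pd\in\cP$ has $\E\,\W_p(\pemp,\pd)\asymp\varepsilon_n$. If moreover $d<D$, then
\[
\E\,\W_p(\pfm_s,\pd)\asymp\varepsilon_n+n^{-1/s}.
\]
\end{itemize}
\end{theorem}

\paragraph{Inference for Data Supported on a Union of Manifolds}
Proposition~\ref{prop:values} turns the theorem into explicit rates.

\begin{cor}\label{cor}
Let $d\ge3$.
\begin{itemize}
\item[(a)] If $S$ is disconnected, then $\varepsilon_n(\xi)\asymp n^{-1/d}+u^{1/(2p)}$.
\item[(b)] If $S$ is connected, then $\varepsilon_n(\xi)\lesssim n^{-1/d}+u^{1/2}\log^{1/p}(e/u)+u^{\frac1{2p}+\frac1{2d}}$. In particular $\varepsilon_n\asymp n^{-1/d}$ for $p\le d$.
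\item[(c)] Let $S$ consist of two pieces, or of two connected compact smooth $d$-manifolds, with contact of codimension $c>0$ and order $m$. Then
\[
\varepsilon_n\asymp n^{-1/d}+n^{-\frac1{2p}-\frac{m}{2(c+(m-1)q)}} .
\]
\end{itemize}
\end{cor}

The sheets of Section~\ref{sec:example} with $m=1$ show that the range $p\le d$ is sharp. For $p>d$, varying $m$ produces every exponent in $[\frac1{2p}+\frac1{2d},\frac1d]$. By (a) and (b), no union has an exponent strictly between $\frac1{2p}$ and $\frac1{2p}+\frac1{2d}$.

Two tangent $d$-spheres have rate $n^{-1/d}+n^{-\frac1{2p}-\frac1{d+q}}$. Two connected closed $d$-manifolds that meet transversally in $\R^D$, $d<D\le 2d$, have $c=D-d$ and rate
\[
n^{-1/d}+n^{-\frac1{2p}-\frac1{2(D-d)}} .
\]
So for $D>3d/2$ and large $p$, the ambient dimension appears in the minimax exponent.

\paragraph{Comparison with Existing Bounds}
On disconnected unions, \eqref{eq:cbb} is sharp apart from its slack. On connected unions its first term can be improved by a power of $n$ whenever $p>d/2$, and its confidence term can be improved by a power of $u$ for every $p>1$.

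The contact term is forced by the unknown mixing weights alone, so smoothness cannot remove it. On a single smooth manifold, smooth densities can be estimated in $\W_2$ at rates approaching $n^{-1/2}$ \citep{divol}. Now take two manifolds with contact of order one and codimension $c\ge3$. By Lemma~\ref{lem:lower} and a two-point argument, no estimator beats $n^{-1/4-1/(2c)}$ in $\W_2$, even if both component distributions are known.

\paragraph{Choice of Early Stopping}
Under the hypotheses of Theorem~\ref{thm:main}(c), $\pfm_s$ has optimal expected error if and only if $\delta=n^{-1/s}\lesssim\varepsilon_n$. Any $s\le d$ is minimax at all the confidence levels considered. In particular the single choice $s=3$ adapts to the dimensions, number and positions of the pieces. The price is a finer time grid and a larger network, both still polynomial in $n$. Every choice $s>d\vee2p$ allowed in \eqref{eq:cbb} has error $\gtrsim n^{-1/(2p)}$, which is polynomially suboptimal on a connected union when $p>d/2$.

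\subsection{Proof Sketch}\label{sec:sketch}

\paragraph{Error Decomposition}
Throughout, $\pi_i$ denotes a probability measure whose density with respect to $\mu_i$ lies in $[\Lambda^{-2},\Lambda^2]$. For a probability vector $a$ we write $\pi[a]=\sum_ia_i\pi_i$. A target $f\mu\in\cP$ equals $\pi[a]$ with $\pi_i\propto f\mu_i$ and $a_i\ge1/(J\Lambda)$. Give each observation a latent label, and let $\hat a$ be the vector of label frequencies. Then
\begin{equation}\label{eq:decomp}
\W_p(\pfm_s,\pd)\le\W_p(\pfm_s,\pemp)+\W_p(\pemp,\pi[\hat a])+\W_p(\pi[\hat a],\pi[a]).
\end{equation}
Proposition~\ref{prop:cbb} bounds the first term. The lemmas below are proved in Appendix~\ref{app:lemmas}.

\paragraph{Error within a Piece}
The second term involves one piece at a time.

\begin{lemma}\label{lem:piece}
\emph{(a)} For $\theta\in[0,1]$ and a probability measure $\nu$ on $S_i$,
\[
\W_p\big(\pi_i,(1-\theta)\pi_i+\theta\nu\big)\lesssim\theta\|\nu\|_i .
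\]
\emph{(b)} Let $\hat\pi$ be the empirical measure of $n$ draws from $\pi_i$, and let $u\ge1/n$. With probability at least $1-e^{-nu}$,
\[
\W_p(\hat\pi,\pi_i)\lesssim n^{-1/(d_i\vee3)}+u^{1/2}+u^{1/d_i+1/p}.
\]
\end{lemma}

Part (a) is the inequality of \citet{peyre} and \citet{ledoux}. For (b) we combine it with a uniform bound on displacements, in the spirit of \citet{bjr}, and with Talagrand's inequality.

\paragraph{Error between Pieces}
To correct the weights, we gather mass on a near-contact set, move it across the gap and spread it out again.

\begin{lemma}\label{lem:upper}
If $\min_ia_i\ge1/(J\Lambda)$ and $\|a-a'\|_\infty\le\eta\le1$, then $\W_p(\pi[a],\pi[a'])\lesssim\omega(\eta)$.
\end{lemma}

A general coupling could also use the other pieces as shortcuts. The next lemma shows that this gains at most a constant factor. Its proof extends the capacitary potentials to one whole side of the cut, in a way that respects ambient distances.

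\begin{lemma}\label{lem:lower}
Let Assumption~\ref{a2} hold, $J\ge2$ and $\|a-a'\|_\infty\le\eta\le1$. Let $I$ attain the maximum in \eqref{eq:omega}, and suppose that $|\sum_{i\in I}(a_i'-a_i)|\ge\kappa\eta$ for some $\kappa>0$. Then, with a constant that also depends on $\kappa$,
\[
\omega(\eta)\lesssim\W_p(\pi[a],\pi[a'])+\eta .
\]
\end{lemma}

\paragraph{Early Stopping Error}
The noise left at time $1-\delta$ pushes a fixed fraction of the mass off the support. It therefore cannot cancel the sampling error.

\begin{lemma}\label{lem:stop}
If $d<D$, then for all large $n$ and every sample,
\[
\W_p(\pfm_s,\pd)\asymp\W_p(\pemp,\pd)+n^{-1/s}.
\]
\end{lemma}

\section{Conclusion and Discussions}

On a union of manifolds, the Wasserstein-$p$ error has a part that comes from the dimension and a part that comes from the weakest junction. The Wasserstein dimension charges every junction as if it were a gap. Replacing that charge by the contact modulus gives the exact minimax error, and flow matching attains it when it is stopped late enough.

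Some cases remain open. With three or more pieces of unequal dimensions and tangential contacts, a lower-dimensional piece might serve as a shortcut, and we do not know whether the pairwise formula \eqref{eq:omega} is still sharp. We have not treated $d\le2$, where planar matching contributes an additional logarithm. Like \citet{cbb}, we assume exact minimization of the training loss and do not optimize the dependence of the constants on $D$.

\appendix

\section{Omitted Proofs from Section~\ref{sec:background}}\label{app:capacity}

Below, $\ell$ ranges over $\{1,\frac12,\frac14,\dots\}$. Let $T_\ell(\nu)=\sum_Q\nu(Q)^p$, where the sum is over the half-open dyadic cubes of $\R^D$ of side $\ell$. The minimax theorem and Wolff's inequality (Lemma~\ref{lem:wolff}) give
\begin{equation}\label{eq:wolff}
R_i(Z)=\min_{\nu(Z)=1}\|\nu\|_i,\qquad\|\nu\|_i^p\asymp\sum_\ell\ell^{\,p-d_i(p-1)}\,T_\ell(\nu),
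\end{equation}
for nonempty compact $Z\subset S_i$ and probability measures $\nu$ on $S_i$. We may use ambient cubes here because $\Phi_i$ and its inverse map each dyadic cube into boundedly many dyadic cubes of the same side.

\subsection{Moving a Measure to Another Piece}

\begin{lemma}\label{lem:transfer}
Let $d_i\ge d_j$ and $t\le\sqrt D$, and let $\nu$ be a probability measure on $Z_{ij}(t)$. Then
\[
\nu'=\int\mu_j\big(\,\cdot\mid B(x,2t)\big)\dd\nu(x)
\]
is carried by $Z_{ji}(2t)$, and it satisfies $\W_p(\nu,\nu')\le2t$ and $\|\nu'\|_j\lesssim\|\nu\|_i$.
\end{lemma}

\begin{proof}
For $x\in Z_{ij}(t)$ we have $\mu_j(B(x,2t))\gtrsim t^{d_j}$, so $\nu'$ is well defined. No mass moves farther than $2t$, which gives the first two claims.

Fix a dyadic $\tau\le1$ with $\tau\asymp t$, and let $Q^+$ be the $2t$-neighborhood of a cube $Q$. Since $\nu'(Q)\le\nu(Q^+)$, for $\ell\ge\tau$ we have
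\[
T_\ell(\nu')\le\sum_Q\nu(Q^+)^p\lesssim T_\ell(\nu).
\]
If $Q'$ has side $\ell<\tau$ and lies in the cube $Q$ of side $\tau$, then $\nu'(Q')\lesssim(\ell/\tau)^{d_j}\nu(Q^+)$. Therefore
\[
T_\ell(\nu')\le\sum_Q\nu'(Q)\max_{Q'\subset Q}\nu'(Q')^{p-1}\lesssim(\ell/\tau)^{d_j(p-1)}\,T_\tau(\nu).
\]
So in \eqref{eq:wolff} the scales $\ell<\tau$ contribute $\lesssim\tau^{p-d_j(p-1)}T_\tau(\nu)$ to $\|\nu'\|_j^p$. Since $d_j\le d_i$,
\[
\|\nu'\|_j^p\lesssim\sum_{\ell\ge\tau}\ell^{\,p-d_j(p-1)}T_\ell(\nu)\lesssim\|\nu\|_i^p.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:values}}

We have $Z_{ij}(\sqrt D)=S_i$ and $R_i(S_i)=1$. So $\omega_{i\to j}(\eta)\lesssim\eta^{1/p}$, and only $t\le\sqrt D$ matters in the infimum. Lemma~\ref{lem:transfer} gives $R_j(Z_{ji}(2t))\lesssim R_i(Z_{ij}(t))$, whence $\omega_{j\to i}\lesssim\omega_{i\to j}$. Part (a) follows because $Z_{ij}(t)$ is empty for $t<\dist(S_i,S_j)$.

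For (c), let $F^r=\{x\in S_i:\dist(x,F)\le r\}$. We claim that, for $r\le1$,
\begin{equation}\label{eq:tube}
R_i(F^r)^p\asymp\Sigma(r):=\sum_{\ell\ge r}\ell^{\,p-c(p-1)} .
\end{equation}
For $\ell\ge r$, the set $F^r$ meets $O(\ell^{c-d_i})$ cubes of side $\ell$. By H\"older's inequality, every probability measure $\nu$ on $F^r$ has $T_\ell(\nu)\gtrsim\ell^{(d_i-c)(p-1)}$. With \eqref{eq:wolff} this gives the lower bound.

For the upper bound take $\nu=\int\mu_i(\,\cdot\mid B(z,r))\dd\lambda(z)$. A cube $Q$ of side $\ell$ has $\nu(Q)\lesssim\ell^{d_i}(\ell\vee r)^{-c}$. Since $T_\ell(\nu)\le\max_Q\nu(Q)^{p-1}$,
\[
\|\nu\|_i^p\lesssim\sum_\ell\ell^p(\ell\vee r)^{-c(p-1)}\lesssim\Sigma(r).
\]
This proves \eqref{eq:tube}.

The set $Z_{ij}(t)$ lies between two tubes $F^r$ with $r\asymp t^{1/m}$. Hence
\[
\omega_{i\to j}(\eta)\asymp\inf_{0<r\le1}\big\{\eta^{1/p}r^m+\eta\,\Sigma(r)^{1/p}\big\}.
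\]
Note that $p-c(p-1)=p(1-c/q)$.
\begin{itemize}
\item If $c<q$, then $\Sigma\asymp1$, and we let $r\to0$.
\item If $c>q$, then $\Sigma(r)^{1/p}\asymp r^{1-c/q}$. The two terms balance at $r=\eta^{1/(c+(m-1)q)}$.
\item If $c=q$, then $\Sigma(r)\asymp\log(e/r)$, and $r^m=\eta^{1/q}$ gives the upper bound. For the lower bound, use the first term when $r^m\ge\eta^{1/(2q)}$ and the second term otherwise.
\end{itemize}

For (b), pick $z\in S_i\cap S_j$. Then $Z_{ij}(t)$ contains the tube of radius $t$ around $\{z\}$. The upper bounds just proved therefore apply with $c=d_i\le d$ and $m=1$. \qed

\section{Omitted Proofs from Section~\ref{sec:sketch}}\label{app:lemmas}

\subsection{Error within a Piece (Proof of Lemma~\ref{lem:piece})}

We work on $\Omega=[0,1]^k$ with $k=d_i$, and write $\pi=\pi_i$. For $E>0$ let
\[
\cG_E=\big\{G\text{ Lipschitz}:\ \|\nabla G\|_q\le E^{1/q},\ \|\nabla G\|_\infty\le E^{(p-1)/(p+k)}\big\}.
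\]
For a probability measure $\zeta$ on $\Omega$, put $\Psi(E)=\sup_{G\in\cG_E}\int G\dd(\zeta-\pi)$.

\medskip\noindent\textbf{Step 1: a dual bound.} We show that
\begin{equation}\label{eq:dual}
\W_p^p(\zeta,\pi)\le\sup_{E>0}\{C\,\Psi(E)-E\}.
\end{equation}
For continuous $g$ let $g_A(y)=\max_{x\in\Omega}\{g(x)-A|x-y|^p\}$. By Kantorovich duality, $\W_p^p(\zeta,\pi)$ is the supremum of $\int g\dd\zeta-\int g_1\dd\pi$. Fix $g$ and put
\[
A=2^{p+1},\qquad G=g_A,\qquad\Delta=g_1-G,\qquad E=\int\Delta\dd\pi .
\]
The function $G$ is Lipschitz and $g\le G\le g_1$. So the dual objective is at most $\int G\dd(\zeta-\pi)-E$. It remains to show that $G\in C\,\cG_E$. If $E=0$, the same estimates show that $G$ is constant, and the objective is at most $0$.

Let $x_y$ attain the maximum that defines $G(y)$, and put $\rho(y)=|x_y-y|$. Then $\Delta(y)\ge(A-1)\rho(y)^p\ge\rho(y)^p$. The $C^1$ function $g(x_y)-A|x_y-\cdot\,|^p$ touches $G$ from below at $y$. Hence $|\nabla G(y)|=Ap\,\rho(y)^{p-1}$ for almost every $y$, and $\|\nabla G\|_q^q\lesssim E$.

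Now fix $y$, write $\rho=\rho(y)$, and let $y'\in\Omega$ satisfy $|y'-y|\le\rho/4$. If $\rho(y')\ge\rho/4$, then $\Delta(y')\ge(\rho/4)^p$. Otherwise $|x_{y'}-y|\le\rho/2$, and the maximality of $x_y$ gives
\[
G(y')\le g(x_{y'})\le g(x_y)-A\rho^p+A(\rho/2)^p\le g(x_y)-(2\rho)^p .
\]
Since $g_1(y')\ge g(x_y)-(5\rho/4)^p$, we again have $\Delta(y')\ge(\rho/4)^p$. Integrating over $y'$ yields $\rho^{p+k}\lesssim E$. This bounds $\|\nabla G\|_\infty$ and proves \eqref{eq:dual}.

\medskip\noindent\textbf{Step 2: part (a).} Take $\zeta=(1-\theta)\pi+\theta\nu$. If $G\in\cG_E$ has $\pi$-mean zero, the Poincar\'e inequality gives $\|G\|_{1,q}\lesssim E^{1/q}$. Hence $\Psi(E)\lesssim\theta\|\nu\|_iE^{1/q}$. Maximizing over $E$ in \eqref{eq:dual} proves (a).

\medskip\noindent\textbf{Step 3: the mean in part (b).} Let $\epsilon$ be the right-hand side in (b). We may assume $\epsilon\le1$. Put $E_0=\epsilon^p$ and $r=E_0^{1/(p+k)}\le1$. Then
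\begin{equation}\label{eq:scales}
\epsilon E_0^{1/q}=E_0=r^{p+k},\qquad u^{1/2}\le\epsilon,\qquad u\le r^k .
\end{equation}
Let $L$ be the largest integer with $2^{Lk}\le n$. Let $\Pi_l$ be conditional expectation under $\pi$ given the dyadic cubes of side $2^{-l}$, and let $h_l=\hat\pi(Q)/\pi(Q)$ on each such cube $Q$. Take $\zeta=h_L\pi$, so that $\W_p(\hat\pi,\zeta)\lesssim n^{-1/k}\le\epsilon$. We have
\[
\int G\dd(\zeta-\pi)=\int(\Pi_LG-\Pi_0G)\dd\hat\pi=\sum_{l=1}^L\int(\Pi_lG-\Pi_{l-1}G)(h_l-1)\dd\pi .
\]
The Poincar\'e inequality on each cube gives $\|\Pi_lG-\Pi_{l-1}G\|_q\lesssim2^{-l}\|\nabla G\|_q$. Since $n\pi(Q)\gtrsim1$, binomial moment bounds give $\E\|h_l-1\|_p\lesssim(2^{lk}/n)^{1/2}$. Thus
\[
\E\Psi(E_0)\lesssim E_0^{1/q}n^{-1/2}\sum_{l=1}^L2^{l(k/2-1)}\lesssim E_0^{1/q}n^{-1/(k\vee3)}\le E_0 .
\]

\medskip\noindent\textbf{Step 4: concentration.} Let $G\in\cG_{E_0}$ have $\pi$-mean zero. The Sobolev--Poincar\'e inequality gives $\|G\|_2\lesssim\|\nabla G\|_{q_0}$ with $q_0=1\vee\frac{2k}{k+2}$. If $q_0\le q$, then $\|\nabla G\|_{q_0}\le E_0^{1/q}$. If $q_0>q$, then
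\[
\|\nabla G\|_{q_0}\le\big(r^{(p-1)(q_0-q)}\,r^{p+k}\big)^{1/q_0}=r^{p+k/2}.
\]
Averaging over a ball of radius $r$ gives $\|G\|_\infty\lesssim r^p+r^{-k/2}\|G\|_2$. By \eqref{eq:scales},
\[
u^{1/2}\|G\|_2+u\|G\|_\infty\lesssim E_0 .
\]
The same bound holds for $\Pi_LG$. By Lemma~\ref{lem:bousquet}, $\Psi(E_0)\lesssim E_0$ with probability at least $1-e^{-nu}$.

Finally, $\frac{p-1}{p+k}\le\frac1q$, so $\Psi(E)\le(1\vee E/E_0)^{1/q}\,\Psi(E_0)$ for every $E$. Inserting this into \eqref{eq:dual} gives $\W_p^p(\zeta,\pi)\lesssim E_0$. \qed

\subsection{Error between Pieces}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Assume $J\ge2$. Since $\omega(\eta)\ge\eta$ and $\W_p\le\sqrt D$, we may assume $\eta\le1/(2J^3\Lambda)$.

The graph whose edges are the pairs with $\omega_{ij}(\eta)\le\omega(\eta)$ has an edge across every cut, so it contains a spanning tree. We can pass from $a$ to $a'$ by transferring mass at most $J\eta$ once along each edge of the tree. All intermediate weights stay above $1/(2J\Lambda)$.

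It therefore suffices to bound $\W_p(\pi[b],\pi[b'])$ when $b'$ arises from $b$ by moving mass $\theta\le J\eta$ from $i$ to $j$ along a tree edge. Since $\W_p$ is symmetric, we may take $d_i\ge d_j$.

Fix $t\le\sqrt D$ with $R=R_i(Z_{ij}(t))<\infty$. Let $\nu$ attain the minimum in \eqref{eq:wolff}, and let $\nu'$ be given by Lemma~\ref{lem:transfer}. Consider the chain of probability measures
\[
\pi[b],\qquad\pi[b]+\theta(\nu-\pi_i),\qquad\pi[b]+\theta(\nu'-\pi_i)=\pi[b']+\theta(\nu'-\pi_j),\qquad\pi[b'] .
\]
By the mixture inequality and Lemma~\ref{lem:piece}(a), the first step has length $\lesssim\theta\|\nu\|_i=\theta R$ in $\W_p$. The second has length at most $2t\,\theta^{1/p}$. The third has length $\lesssim\theta\|\nu'\|_j\lesssim\theta R$. Taking the infimum over $t$ bounds the total by a multiple of $\omega_{i\to j}(\eta)\le\omega(\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
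In case (ii) we first replace $I$ by its complement, if necessary, so that $I$ indexes a piece of dimension $d$. In all cases we may exchange $a$ and $a'$ so that $\sum_{i\in I}(a_i'-a_i)\ge\kappa\eta$.

Let $(X,Y)$ be an optimal coupling of $\pi[a]$ and $\pi[a']$. Draw labels $U,V$ from their conditional laws given $X$ and given $Y$, so that
\[
\prob(U=i,\ X\in\cdot)=a_i\pi_i,\qquad\prob(V=i,\ Y\in\cdot)=a_i'\pi_i .
\]
Fix $w>\W_p(\pi[a],\pi[a'])$ and put $t=w\,(4/(\kappa\eta))^{1/p}$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\prob(|X-Y|>t)\le\kappa\eta/4,\qquad\text{and}\qquad\eta^{1/p}t\asymp w .
\end{equation}
It suffices to show that $\omega(\eta)\lesssim w+\eta$.

\medskip\noindent\textbf{Cases (i) and (ii).} All pieces indexed by $I$ have dimension $d$. Put $R=\min_{i\in I,j\notin I}R_i(Z_{ij}(t))$. By Proposition~\ref{prop:values} and \eqref{eq:markov}, $\omega(\eta)\lesssim w+\eta R$. So we must bound $\eta R$.

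Fix $0<R'<R$. For each $i\in I$ and $j\notin I$ there is a Lipschitz function $f_{ij}$ on $S_i$ with $f_{ij}\ge1$ on $Z_{ij}(t)$ and $\|f_{ij}\|_{1,q}\le1/R'$. If $Z_{ij}(t)$ is empty, take $f_{ij}=0$.

The measure $\mu_I=\sum_{i\in I}\mu_i$ is comparable to $d$-dimensional Hausdorff measure on $S_I=\bigcup_{i\in I}S_i$. It is doubling, and each $S_i$ with $i\in I$ satisfies the density condition of Lemma~\ref{lem:ext}. Use that lemma to extend each $f_{ij}$ to $S_I$, and let $\psi=1\wedge\sum_{i,j}|f_{ij}|$. We obtain $g\ge0$ such that, outside a $\mu_I$-null set,
\[
\psi=1\text{ on each }Z_{ij}(t)\ (i\in I,\ j\notin I),\qquad|\psi(x)-\psi(y)|\le|x-y|\,(g(x)+g(y)),
\]
and $\|\psi\|_{L^q(\mu_I)}+\|g\|_{L^q(\mu_I)}\lesssim1/R'$.

Define $\phi(x,i)=1-\psi(x)$ for $i\in I$, and $\phi(x,i)=0$ for $i\notin I$. Put $\Gamma=\phi(Y,V)-\phi(X,U)$. Then
\[
\E\Gamma=\sum_{i\in I}(a_i'-a_i)\Big(1-\int\psi\dd\pi_i\Big)\ge\kappa\eta-C\eta/R' .
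\]
On the other hand, the following hold almost surely.
\begin{itemize}
\item If $V\notin I$, then $\Gamma\le0$.
\item If $U,V\in I$, then $\Gamma\le|X-Y|\,(g(X)+g(Y))$.
\item If $V\in I$ and $U\notin I$, then $\Gamma\le\one\{|X-Y|>t\}$. Indeed, $|X-Y|\le t$ implies $Y\in Z_{VU}(t)$ and hence $\psi(Y)=1$.
\end{itemize}
H\"older's inequality and \eqref{eq:markov} give $\E\Gamma\le\kappa\eta/4+Cw/R'$. Comparing the two bounds yields $\eta R'\lesssim w+\eta$. Now let $R'\uparrow R$.

\medskip\noindent\textbf{Case (iii).} We have $\prob(V\in I,U\notin I)\ge\prob(V\in I)-\prob(U\in I)\ge\kappa\eta$. By \eqref{eq:markov}, some pair $\{i,j\}$ across the cut satisfies
\[
\prob\big(\{U,V\}=\{i,j\},\ |X-Y|\le t\big)\gtrsim\eta .
\]
Order the pair as in the definition of contact, so that $d_i\ge d_j$. On this event the point with label $i$ lies in $Z_{ij}(t)$. Hence $\mu_i(Z_{ij}(t))\gtrsim\eta$.

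If the two pieces are disjoint, this forces $t\gtrsim1$. If they meet in codimension $c>q$, then $\mu_i(Z_{ij}(t))\lesssim t^c$, so $t\gtrsim\eta^{1/c}$. In both cases Proposition~\ref{prop:values} gives $\omega_{ij}(\eta)\lesssim\eta^{1/p}t\asymp w$. If $c<q$, it gives $\omega_{ij}(\eta)\lesssim\eta$. Since $\omega(\eta)\le\omega_{ij}(\eta)$, the proof is complete.
\end{proof}

\subsection{Early Stopping Error (Proof of Lemma~\ref{lem:stop})}

The upper bound follows from Proposition~\ref{prop:cbb}. For the lower bound, let $y\in\R^D$, $A\ge1$ and $0<\epsilon\le1$. The set $S\cap B(y,(A+1)\delta)$ is covered by $O((A/\epsilon)^d)$ balls of radius $\epsilon\delta$. The density of $y+\delta X_0$ is at most $\delta^{-D}$, so
\[
\prob\big(\dist(y+\delta X_0,S)\le\epsilon\delta\big)\le\prob(|X_0|\ge A)+CA^d\epsilon^{D-d}.
\]
Choose $A$, and then $\epsilon$, so that the right side is at most $1/2$. The law $P_{1-\delta}$ is a mixture of such Gaussians. It therefore puts mass at least $1/2$ at distance more than $\epsilon\delta$ from $S$.

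By Pinsker's inequality, the total variation distance between $\pfm_s$ and $P_{1-\delta}$ is at most
\[
\KL(P_{1-\delta}\,\|\,\widehat P_{1-\delta})^{1/2}+P_{1-\delta}(|x|>M).
\]
By Proposition~\ref{prop:cbb} this is below $1/4$ for large $n$, uniformly in the data. Hence $\W_p(\pfm_s,\pd)\gtrsim\delta=n^{-1/s}$. It follows that
\[
\W_p(\pemp,\pd)\le\W_p(\pfm_s,\pd)+Cn^{-1/s}\lesssim\W_p(\pfm_s,\pd),
\]
which completes the proof. \qed

\section{Proof of the Main Result}

Throughout this section we number the pieces so that $d_1=d$.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a)}
We may assume that $u$ is below a small constant, since otherwise $\varepsilon_n(\xi)\gtrsim1$. Put $x=\log(3J/\xi)$, so that $x\asymp nu$. By Hoeffding's inequality, $\|\hat a-a\|_\infty\le\sqrt{x/n}$ except with probability $2Je^{-x}$. On this event each label occurs $n_i\asymp n$ times, and Lemma~\ref{lem:upper} gives
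\[
\W_p(\pi[\hat a],\pi[a])\lesssim\omega(u^{1/2}).
\]
Given the labels, the observations with label $i$ are i.i.d.\ from $\pi_i$. Apply Lemma~\ref{lem:piece}(b) to each group, with $x/n_i$ in place of $u$. Except with further probability $Je^{-x}$, the mixture inequality gives
\begin{equation}\label{eq:within}
\W_p(\pemp,\pi[\hat a])\lesssim n^{-1/d}+u^{1/2}+u^{1/d+1/p}.
\end{equation}
The total failure probability is at most $\xi$. Now use \eqref{eq:decomp} and Proposition~\ref{prop:cbb}.

\paragraph{Part (b)}
It suffices to prove the bound for each of the four terms of $\varepsilon_n(\xi)$.

Suppose $P\in\cP$ has $\chi^2(P\|\mu)\le u/4$. By Lemma~\ref{lem:test}(a), every test between $P^{\otimes n}$ and $\mu^{\otimes n}$ errs under one of them with probability at least $\xi^{1/4}/4$. This exceeds $\xi$ because $\xi\le1/8$. So under one of the two targets, any estimator has error at least $\W_p(P,\mu)/2$ with probability greater than $\xi$. We call such a $P$ an \emph{alternative}.

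For $|\psi|\le1/2$ with $\int\psi\dd\mu_1=0$, put $P^\psi=\mu+J^{-1}\psi\mu_1$. Since $J^{-1}\mu_1\le\mu$, we have $P^\psi\in\cP$ and $\chi^2(P^\psi\|\mu)\le\int\psi^2\dd\mu_1$.

\medskip\noindent\emph{The term $u^{1/2}$.} Fix a Lipschitz function $\psi_0$ with $|\psi_0|\le1/2$ that has mean zero and positive variance under $\mu_1$. Then $\psi=u^{1/2}\psi_0$ gives an alternative. Testing against $\psi_0$ shows that $\W_p\ge\W_1\gtrsim u^{1/2}$.

\medskip\noindent\emph{The term $\omega(u^{1/2})$.} Let $J\ge2$ and $\eta=u^{1/2}$, and let $I$ attain the maximum in \eqref{eq:omega}. Take $\pi_i=\mu_i$, $a_i=1/J$ and
\[
a'=a+\frac{\eta}{2J}\Big(\frac{\one_I}{|I|}-\frac{\one_{I^c}}{|I^c|}\Big).
\]
The density of $\pi[a']$ with respect to $\mu=\pi[a]$ is within $\eta/2$ of $1$, so $\pi[a']$ is an alternative. By Lemma~\ref{lem:lower} with $\kappa=1/(2J)$, either $\W_p(\pi[a'],\mu)\gtrsim\omega(\eta)$, or $\eta\gtrsim\omega(\eta)$ and the previous alternative suffices.

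\medskip\noindent\emph{The term $u^{1/d+1/p}$.} The pieces of dimension below $d$ are closed and $\mu_1$-null. Choose $z\in S_1$ outside them, so that $\mu(B(z,r))\lesssim r^d$ for all $r$. Take $r\asymp u^{1/d}$ such that $B=B(z,r)$ has $\mu_1(B)\le u/2$. Then $\psi=(\one_B-\mu_1(B))/2$ gives an alternative.

The function $H(x)=(r-|x-z|)_+$ is $1$-Lipschitz and vanishes outside $B$. H\"older's inequality, applied to an optimal coupling, gives
\[
r^{d+1}\lesssim\int H\dd(P^\psi-\mu)\le\W_p(P^\psi,\mu)\big(P^\psi(B)+\mu(B)\big)^{1/q}\lesssim\W_p(P^\psi,\mu)\,r^{d/q}.
\]
Hence $\W_p(P^\psi,\mu)\gtrsim r^{1+d/p}\asymp u^{1/d+1/p}$.

\medskip\noindent\emph{The term $n^{-1/d}$.} This is the standard packing argument. Let $N=40n$. Choose $4r$-separated points $z_1,z_1',\dots,z_N,z_N'$ of $S_1$ with $r\asymp n^{-1/d}$, and let $B_l,B_l'$ be the balls of radius $r$ around them. Let $v\asymp r^d$ be half of the smallest of their $\mu_1$-masses. For $\tau\in\{\pm1\}^N$ put
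\[
\psi_\tau=v\sum_{l=1}^N\tau_l\Big(\frac{\one_{B_l}}{\mu_1(B_l)}-\frac{\one_{B_l'}}{\mu_1(B_l')}\Big).
\]
The tents $(2r-|x-z_l|)_+$ and $(2r-|x-z_l'|)_+$ are positive on disjoint balls, so any signed sum of them is $1$-Lipschitz. Testing against such a sum gives
\[
\W_1(P^{\psi_\tau},P^{\psi_{\tau'}})\gtrsim r^{d+1}\,\#\{l:\tau_l\ne\tau_l'\}.
\]
Lemma~\ref{lem:test}(b) now provides $2^{5n}$ targets at mutual distance $\gtrsim n^{-1/d}$. Each has KL divergence at most $1/4$ from $\mu$. By Lemma~\ref{lem:test}(c), any estimator has error $\gtrsim n^{-1/d}$ under one of them with probability at least
\[
1-\frac{n/4+\log2}{5n\log2}>\frac12>\xi .
\]

\paragraph{Part (c)}
By Lemma~\ref{lem:stop} it suffices to treat $\pemp$. We have $\varepsilon_n(e^{-x})\lesssim x^2\varepsilon_n$ for $\log8\le x\le n$, and $x^2\varepsilon_n\ge1$ for $x>n$. So (a) gives $\prob(\W_p(\pemp,\pd)>Cx^2\varepsilon_n)\le e^{-x}$ for all $x\ge\log8$. Integrating gives the upper bound.

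For the lower bound, $n$ balls whose radius is a small multiple of $n^{-1/d}$ cover at most half of the mass of $\pi_1$. Hence $\W_p(\pemp,\pd)\gtrsim n^{-1/d}$ for every sample. This settles the case $J=1$.

Let $J\ge2$. By the Berry--Esseen theorem there is $c_1>0$ such that, for every cut $I$ and all large $n$,
\[
\prob\Big(\sum_{i\in I}(\hat a_i-a_i)\ge n^{-1/2}\Big)\ge c_1 .
\]
By Hoeffding's inequality and \eqref{eq:within}, there is a constant $A\ge1$ such that, except with probability $c_1/2$,
\[
\|\hat a-a\|_\infty\le An^{-1/2}\qquad\text{and}\qquad\W_p(\pemp,\pi[\hat a])\le An^{-1/d}.
\]
Apply Lemma~\ref{lem:lower} with $\eta=An^{-1/2}$, $\kappa=1/A$ and the maximizing cut for this $\eta$. With probability at least $c_1/2$,
\[
\omega(n^{-1/2})\lesssim\W_p(\pi[\hat a],\pd)+n^{-1/2}\lesssim\W_p(\pemp,\pd)+n^{-1/d}\lesssim\W_p(\pemp,\pd).
\]
Taking expectations completes the proof. \qed

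\subsection{Proof of Corollary~\ref{cor}}

The pieces are compact and connected. So $S$ is disconnected exactly when some cut is crossed only by disjoint pairs. Parts (a) and (b), and part (c) for two pieces, then follow from Proposition~\ref{prop:values}. When $c\le q$, both $\omega(n^{-1/2})$ and the second term displayed in (c) are $O(n^{-1/d})$.

For two manifolds with intersection $F$, cover each manifold by finitely many pieces whose relative interiors also cover it. Two pieces that share a relatively open set have $\omega_{ij}(\eta)\asymp\eta$: take $\nu$ uniform on a small ball in that set and let $t\to0$. Each manifold is connected, so only the cut between the two manifolds can contribute more than $O(\eta)$.

For every pair across that cut, $Z_{ij}(t)$ lies within $O(t^{1/m})$ of $F$. This is all that the lower bound in \eqref{eq:tube} uses. The upper bound in \eqref{eq:tube} applies to a pair whose relative interiors contain a common point of $F$, with $\lambda$ restricted to a small ball around that point. Hence $\omega$ has the order given in Proposition~\ref{prop:values}(c). \qed

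\section{Supporting Results from the Literature}

\begin{lemma}[{\citealp{hedberg}; \citealp[Section~4.5]{adams}}]\label{lem:wolff}
For a probability measure $\nu$ on $[0,1]^k$, with constants that depend only on $k$ and $p$,
\[
\sup_{\|f\|_{1,q}\le1}\Big(\int f\dd\nu\Big)^p\asymp\sum_{l\ge0}2^{-l(p-k(p-1))}\sum_{Q\text{ dyadic of side }2^{-l}}\nu(Q)^p ,
\]
where the supremum is over nonnegative Lipschitz functions.
\end{lemma}

This is usually stated for the dual of $W^{1,q}(\R^k)$ with $q\le k$. It transfers to the cube by Sobolev extension. For $q>k$ both sides are of order one, by Morrey's inequality.

\begin{lemma}[\citealp{hajlasz,shvartsman,hkt}]\label{lem:ext}
On a metric measure space, let $\|f\|_{M^{1,q}}=\|f\|_q+\inf\|g\|_q$. The infimum is over $g\ge0$ such that $|f(x)-f(y)|\le|x-y|(g(x)+g(y))$ for all $x,y$ outside a null set.
\begin{itemize}
\item[(a)] On $[0,1]^k$, $\|f\|_{M^{1,q}}\asymp\|f\|_{1,q}$.
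\item[(b)] Let $\mathcal X$ be a compact metric space with a doubling measure $\nu$. Let $K\subset\mathcal X$ be closed, with $\nu(K\cap B)\gtrsim\nu(B)$ for all balls $B$ centered in $K$. Then there is a bounded extension operator $M^{1,q}(K)\to M^{1,q}(\mathcal X)$.
\end{itemize}
\end{lemma}

\begin{lemma}[Talagrand's inequality; \citealp{bousquet}]\label{lem:bousquet}
Let $\hat\pi$ be the empirical measure of $n$ draws from $\pi$. Let $\Psi=\sup_f\int f\dd\hat\pi$, over a class that is separable in the uniform norm and whose members satisfy $\int f\dd\pi=0$, $\|f\|_{L^2(\pi)}\le\sigma$ and $\|f\|_\infty\le b$. Then, with probability at least $1-e^{-nu}$,
\[
\Psi\le2\E\Psi+C(\sigma u^{1/2}+bu).
\]
\end{lemma}

\begin{lemma}[{\citealp[Chapter~2]{tsybakov}}]\label{lem:test}
\leavevmode
\begin{itemize}
\item[(a)] The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\KL(P\|P')}$.
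\item[(b)] For $N\ge8$, the cube $\{\pm1\}^N$ contains at least $2^{N/8}$ points at mutual Hamming distance at least $N/8$.
\item[(c)] Suppose that $K\ge2$ distributions each have KL divergence at most $\gamma$ from a common distribution. Then any test among them has maximal error probability at least $1-(\gamma+\log2)/\log K$.
\end{itemize}
\end{lemma}

\end{document}
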